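# Finitely Determined Extreme Functions in the Plane: A Converse to the 3-Slope Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Cornuéjols and Molinaro proved that minimal 3-slope functions with 3 directions are facets of the infinite relaxation with 2 rows. We strengthen their conclusion and determine exactly how far the stronger statement extends. In the mixed-integer relaxation with 2 rows, a minimal function is singled out by finitely many tight solutions if and only if it is a 2-slope function or a 3-slope function with 3 directions. We also prove a lower bound for every other piecewise linear extreme function in the plane: the number of columns needed to determine it within $\epsilon$ has order $1/\epsilon$ or $1/\epsilon^2$. Both orders occur with 4 slopes. The analogous characterization fails for 3 rows.

**Keywords** Integer Programming, Cutting Planes, Infinite Relaxation, 3-Slope Theorem, Lifting

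**Mathematics Subject Classification** 90C10, 90C11

## 1 Introduction

Take $m$ rows of a simplex tableau whose basic variables are integer, and drop the sign constraints on these variables. Allowing every vector as an integer column and as a continuous column gives the *mixed-integer infinite relaxation*

$$f+\sum_{r\in\mathbb R^m} r s_r+\sum_{r\in\mathbb R^m} r y_r\in\mathbb Z^m,\qquad s_r\in\mathbb Z_+,\quad y_r\in\mathbb R_+, \tag{MR}$$

where $f\notin\mathbb Z^m$ and $s,y$ have finite support. Setting $y=0$ gives the pure integer relaxation (IR). We write $b=-f$ throughout.

*Minimal and extreme functions.* A function $\pi\ge0$ is *valid* if $\sum_r\pi(r)s_r\ge1$ holds on (IR). A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not the average of two distinct valid functions. Every valid function lies above a minimal one [6].

**Theorem 1 (Gomory and Johnson [10])** *A function $\pi\ge0$ is minimal exactly when it vanishes at $0$, is $\mathbb Z^m$-periodic and subadditive, and is symmetric, meaning that $\pi(x)+\pi(b-x)=1$ for all $x$.*

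For a Lipschitz minimal function $\pi$, the function

$$\psi_\pi(r)=\sup_{t>0}\frac{\pi(tr)}t=\lim_{t\downarrow0}\frac{\pi(tr)}t$$

is sublinear, and the inequality

$$\sum_r\pi(r)s_r+\sum_r\psi_\pi(r)y_r\ge1 \tag{1}$$

holds on (MR). These are all the nontrivial minimal inequalities of (MR) ([11], [3, Theorem 2.4]), so the Lipschitz condition is no restriction in this model. A solution of (MR) is *tight* for $\pi$ if it satisfies (1) with equality.

*Slope theorems.* The *slopes* of a continuous piecewise linear function are its gradients. In the plane, its *directions* are those of the segments across which the gradient changes. Gomory and Johnson [10] showed that minimal 2-slope functions on $\mathbb R$ are extreme. The planar counterpart is the following.

**Theorem 2 (Cornuéjols and Molinaro [8])** *Every minimal function on $\mathbb R^2$ that is continuous and piecewise linear, with 3 slopes and 3 directions, is a facet of (IR) and hence extreme.*

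This was extended to $m$ rows and $m+1$ slopes in [6]. Extremality alone does not distinguish these functions, since extreme functions can have arbitrarily many slopes [2]. We look instead at a property that every facet of a polyhedron has: finitely many of its points identify it.

*Our results.* Let $R$ and $Y$ be finite sets of integer and continuous columns. Two Lipschitz minimal functions $\pi,\theta$ *give the same cut* on $(R,Y)$ if $\theta=\pi$ on $R$ and $\psi_\theta=\psi_\pi$ on $Y$. Let $N_\pi(\epsilon)$ be the least value of $|R|+|Y|$ for which every $\theta$ giving the same cut as $\pi$ satisfies $\sup|\theta-\pi|\le\epsilon$. We call $\pi$ *finitely determined* if $N_\pi(0)<\infty$. In other words, some cut for a finite problem is generated by $\pi$ alone.

**Theorem 3 (Converse Theorem)** *For a Lipschitz minimal function $\pi:\mathbb R^2\to\mathbb R$, the following are equivalent.*

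1. *There are finitely many solutions of (MR) such that $\pi$ is the only Lipschitz minimal function for which all of them are tight.*
2. *$\pi$ is extreme and finitely determined.*
3. *$\pi$ is piecewise linear, and has either 2 slopes, or 3 slopes and 3 directions.*

The implication $3\Rightarrow1$ is a finite form of the 3-Slope Theorem. The implication $1\Rightarrow3$ shows that this form extends to no further function, whatever conditions are placed on slopes or directions.

Our second result measures the failure. It uses an integer $\nu(\pi)\in\{0,\dots,m\}$, the dimension of the set of points that cannot be split additively (see Section 2).

**Theorem 4** *Let $\pi:\mathbb R^m\to\mathbb R$ be a continuous piecewise linear minimal function. If $\nu(\pi)=0$, then $\pi$ is finitely determined. Otherwise $N_\pi(\epsilon)=\Theta(\epsilon^{-\nu(\pi)})$ as $\epsilon\to0$, with constants depending on $\pi$.*

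Together, the two theorems give the lower bound.

**Corollary 1** *If a continuous piecewise linear extreme function on $\mathbb R^2$ does not satisfy Condition 3, then $N_\pi(\epsilon)$ is $\Theta(1/\epsilon)$ or $\Theta(1/\epsilon^2)$.*

Section 6 shows that both orders occur with 4 slopes, and that the analogue of Theorem 3 for $m=3$ is false.

The closest earlier work concerns liftings of gauges of maximal lattice-free sets, which in the plane have at most four sides. Unique lifting corresponds to $R=\emptyset$ and is studied in [9, 4, 1]. It is observed in [8] that the unique liftings of splits and triangles found by Dey and Wolsey [9] satisfy Condition 3, and this observation suggested Theorem 3. Dey and Wolsey also give conditions for extremality of functions obtained by lifting some integer columns and then filling in. Basu, Dey and Paat [5] exhibit triangles for which one integer column fixes the lifting. Here the number of columns is arbitrary, and $\psi_\pi$ need not come from a maximal lattice-free set.

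The proof of the converse has two parts. First we show that a finitely determined function is a locally finite minimum of translates of $\psi_\pi$. By symmetry, each slope is then bordered by only two directions, as was shown for 3-slope functions in [8, Corollary 2]. Second, we show that this structure is impossible with five or more slopes, and that with four slopes it prevents extremality.

## 2 Notation and Definitions

Fix a Lipschitz minimal function $\pi$ and write $\psi=\psi_\pi$. We often use the inequality $\pi(x+u)\le\pi(x)+\psi(u)$. Note also that a subadditive function lying below a finite sublinear function is Lipschitz. We put $\Delta h(x,y)=h(x)+h(y)-h(x+y)$.

A function is *piecewise linear* if it is continuous and affine on each *cell* of a locally finite tiling by polytopes. In the plane, an *edge* is a segment across which the gradient changes. The edge is *convex* or *concave* according to whether the function is locally the maximum or the minimum of the two affine pieces.

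*Zeros and atoms.* Let

$$Z=\pi^{-1}(0),\qquad L=\psi^{-1}(0),\qquad V=L^\perp,\qquad \Lambda=Z\cap V.$$

A point $a\notin Z$ is an *atom* if $\Delta\pi(x,y)>0$ whenever $a=x+y$ with $x,y\notin Z$. The next lemma is proved in the appendix.

**Lemma 1** *(a) $L$ is a linear subspace, $\Lambda$ is a lattice of full rank in $V$, and $Z=\Lambda+L$. The function $\pi$ is invariant under translation by $Z$, and $\psi$ is invariant under translation by $L$.*

*(b) Suppose that $\pi$ is piecewise linear. Then $\pi=\psi$ near $0$. There is $\delta>0$ such that every $x$ with $\pi(x)<\delta$ has the form $z+u$ with $z\in Z$, $u\in V$ and $\pi(x)=\psi(u)$. Every atom has value at least $\delta$, and the atoms in any box form a finite union of relatively open polytopes.*

For piecewise linear $\pi$, we define $\nu(\pi)$ as the dimension of the set of atoms in $V$. If there are none, $\nu(\pi)=0$.

*Fill-in.* Call $(R,Y)$ *complete* if $R=b-R$ and $\operatorname{cone}(Y)=\mathbb R^m$. Any pair can be enlarged to a complete one while at most doubling $|R|$. For a complete pair, the fill-in procedure of [10, 11] gives

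$$\gamma(x)=\min\Big\{\sum_{r\in Y}\psi(r)y_r:\ x=\sum_{r\in Y}ry_r,\ y\ge0\Big\},$$

$$U(x)=\inf\Big\{\sum_{j=1}^k\pi(r_j)+\gamma(u):\ x=w+\sum_{j=1}^kr_j+u,\ w\in\mathbb Z^m,\ k\ge0,\ r_j\in R\Big\}.$$

The function $\gamma$ is sublinear and piecewise linear, and $\gamma\ge\psi$ with equality on $Y$. The function $U$ is subadditive and satisfies $\pi\le U\le\gamma$, so it is continuous.

The following lemma is the usual lifting of one variable, arranged so that the given cut is preserved.

**Lemma 2** *Let $(R,Y)$ be complete. Suppose that $x\in\mathbb R^m$ and $\tau>0$ satisfy $n\tau+U(b-nx)\ge1$ for all integers $n\ge1$. Then some Lipschitz minimal function $\theta$ with $\theta(x)\le\tau$ gives the same cut as $\pi$ on $(R,Y)$.*

*Proof* Let $H=\{r:\pi(r)\ge1-\tau\}$. Define $W$ in the same way as $U$, but also allow each column $r\in H$ at cost $\pi(r)$, and one new column $x$ at cost $\tau$.

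Consider a representation of $b$ that uses the new column $n$ times. If $n=0$, it costs at least $\pi(b)=1$. If $n\ge1$ and it uses a column of $H$, it costs at least $\tau+(1-\tau)$. In the remaining case it costs at least $n\tau+U(b-nx)$. Hence $W(b)\ge1$. Since $W$ is nonnegative, periodic and subadditive, it is valid.

Take a minimal $\theta\le W$. Then $\theta(x)\le\tau$ and $\theta\le\gamma$, so $\theta$ is Lipschitz and $\psi_\theta\le\psi$ on $Y$. Also $\theta\le\pi$ on $R\cup H$. By symmetry, $\theta\ge\pi$ on $b-R=R$ and on $b-H=\{\pi\le\tau\}$. The last set is a neighborhood of $0$, so $\psi_\theta\ge\psi$. ∎

## 3 The Number of Columns

In this section $\pi$ is piecewise linear, $\nu=\nu(\pi)$, and $\delta$ is as in Lemma 1. We prove Theorem 4.

### 3.1 Upper bound

**Lemma 3** *Every $x$ can be written as $z+a_1+\dots+a_k+u$, where $z\in Z$, the $a_j$ are atoms, and $\pi(x)\ge\sum_j\pi(a_j)+\psi(u)$. In particular $k\le1/\delta$.*

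*Proof* We use induction on $\lfloor\pi(x)/\delta\rfloor$. The set of $u\in V$ with $\pi(x)=\pi(x-u)+\psi(u)$ is compact and contains $0$. Choose $u$ in this set with $\psi(u)$ largest. If $x-u$ is an atom or lies in $Z$, we are done. Otherwise $x-u=x_1+x_2$ with $x_1,x_2\notin Z$ and $\Delta\pi(x_1,x_2)=0$.

Suppose that $\pi(x_2)<\delta$, and write $x_2=z+u'$ as in Lemma 1. Then

$$\pi(x)=\pi(x-u-u')+\psi(u)+\psi(u')\ge\pi(x-u-u')+\psi(u+u')\ge\pi(x).$$

Equality holds throughout, and $\psi(u')>0$, so $u+u'$ contradicts the choice of $u$. The same argument applies to $x_1$. Thus both $\pi(x_i)$ are at least $\delta$, and therefore at most $\pi(x)-\delta$. Apply the induction hypothesis to $x_1$ and $x_2$, and use the sublinearity of $\psi$. ∎

**Lemma 4** *Let $M=\max_{|u|=1}\psi(u)$. Suppose that $R$ contains a basis of $\Lambda$ and that every atom is within distance $\eta\ge0$ of $R+Z$. If $\theta$ is a Lipschitz minimal function with $\theta=\pi$ on $R$ and $\psi_\theta\le\psi$, then $\sup|\theta-\pi|\le2M\eta/\delta$.*

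*Proof* The zero set of $\theta$ is a group containing $L$ and a basis of $\Lambda$, so $\theta$ is invariant under $Z$. Both functions are $M$-Lipschitz, hence $\theta(a)\le\pi(a)+2M\eta$ for every atom $a$. Lemma 3 and subadditivity give $\theta\le\pi+2M\eta/\delta$. Symmetry gives the bound in the other direction. ∎

Let $Y$ consist of the vertices of the polytope $\{v\in V:\psi(v)\le1\}$, together with a basis of $L$ and its negative. Agreement on $Y$ forces $\psi_\theta\le\psi$. If $\nu=0$, there are finitely many atoms modulo $Z$, and a finite $R$ achieves $\eta=0$. If $\nu\ge1$, then $O(\eta^{-\nu})$ columns achieve any small $\eta>0$. This proves the upper bounds in Theorem 4.

### 3.2 Lower bound

Assume $\nu\ge1$. The points $a\in V$ with $b-a\in Z$ or $2a-b\in Z$ form a locally finite set. Choose a compact $\nu$-dimensional polytope $P\subseteq V$ of atoms that avoids them. By compactness there is $\beta\in(0,1)$ such that

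$$\pi(b-a)\ge\beta,\qquad \Delta\pi(b-a,\,2a-b)\ge\beta\qquad(a\in P). \tag{2}$$

There is also $\kappa>0$ such that

$$\Delta\pi(u,a-u)\ge\kappa\min\{\pi(u),\pi(a-u)\}\qquad(a\in P,\ u\in\mathbb R^m). \tag{3}$$

To see this, subdivide $P\times[0,1]^m$ into finitely many polytopes on which the left side and the minimum are both affine. Since $P$ consists of atoms, the left side is positive wherever the minimum is. So some $\kappa>0$ works at all vertices, hence on all of $P\times[0,1]^m$, and by periodicity for all $u$.

Let $0<\epsilon<\min\{\beta^2,\kappa\delta\}/4$, and let $(R,Y)$ be a complete pair that determines $\pi$ within $\epsilon$. Fix $a\in P$. We show that $a$ is close to a column.

*Step 1: $U(a)<\pi(a)+2\epsilon$.* Put $x=b-a$ and $\tau=\pi(x)-2\epsilon\ge\beta/2$. The conclusion of Lemma 2 is impossible, so $n\tau+U(b-nx)<1$ for some $n\ge1$. In particular $n<2/\beta$. If $n\ge2$, then

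$$\pi(a-x)\le(n-2)\pi(x)+U(b-nx)<1-2\pi(x)+2n\epsilon.$$

Since $\pi(a)=1-\pi(x)$, this gives $\Delta\pi(x,a-x)<2n\epsilon<\beta$, contradicting (2). Hence $n=1$, which is the claim.

*Step 2: $\pi(a-r)<2\epsilon/\kappa$ for some $r\in R$.* By Step 1 we can write

$$a=z+r_1+\dots+r_k+u,\qquad \sum_j\pi(r_j)+\psi(u)<\pi(a)+2\epsilon,$$

with $z\in Z$ and $r_j\in R$. By Lemma 1, columns of value less than $\delta$ can be absorbed into $z$ and $u$. So assume that every $\pi(r_j)\ge\delta$.

If $k=0$, then $\Delta\pi(u/2,a-u/2)<2\epsilon$, while $\pi(u/2)=\pi(a-u/2)\ge\pi(a)/2\ge\delta/2$. This contradicts (3). Hence $k\ge1$, and $\Delta\pi(r_1,a-r_1)<2\epsilon$. As $\pi(r_1)\ge\delta>2\epsilon/\kappa$, inequality (3) gives the claim with $r=r_1$.

By Lemma 1, the point $a$ is therefore within distance $O(\epsilon)$ of $\bar r+\Lambda$, where $\bar r$ is the projection of $r$ onto $V$. The number of points of a coset of $\Lambda$ within distance 1 of $P$ is bounded independently of the coset. Thus, for small $\epsilon$, the polytope $P$ is covered by $O(|R|)$ balls of radius $O(\epsilon)$. Comparing $\nu$-dimensional volumes gives $|R|=\Omega(\epsilon^{-\nu})$. Theorem 4 follows. ∎

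## 4 Structural Properties of Finitely Determined Functions

We now take $m=2$ and drop the assumption of piecewise linearity.

**Theorem 5** *A finitely determined Lipschitz minimal function on $\mathbb R^2$ is piecewise linear. Either it has 2 slopes, or it has 3 slopes and 3 directions, or it has 4 slopes and is not extreme.*

Fix such a function $\pi$ and a complete pair $(R,Y)$ that determines it.

**Lemma 5** $\pi=U$.

*Proof* Let $x\notin Z$. For every $n\ge1$ we have $n\pi(x)+U(b-nx)\ge\pi(b)=1$. Suppose that all these inequalities are strict. Those with $n\ge2/\pi(x)$ remain true when $\pi(x)$ is replaced by any $\tau\ge\pi(x)/2$, and there are only finitely many others. So Lemma 2 applies with some $\tau<\pi(x)$, a contradiction. Hence

$$n\pi(x)+U(b-nx)=1\quad\text{for some }n\ge1.$$

We deduce that $U(b-x)=\pi(b-x)$ in three cases.

- If $\pi(x)>1/2$, then $n=1$. This also shows that $U=\pi$ wherever $\pi<1/2$.
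- If $\pi(x)<1/2$, then $U(x)=\pi(x)$ by the first case, so $U(b-x)\le(n-1)U(x)+U(b-nx)=1-\pi(x)$.
- If $\pi(x)=1/2$ and $b-2x\notin Z$, then again $n=1$.

The set $Z$ is closed and has empty interior, so these cases cover a dense set of points. Continuity finishes the proof. ∎

**Lemma 6** *Both $\psi$ and $\pi$ are piecewise linear, and they have the same slopes. There is a locally finite set $G\subseteq V$ such that*

$$\pi(x)=\min_{a\in G}\ \big(\pi(a)+\psi(x-a)\big)\qquad\text{for all }x. \tag{4}$$

*Proof* Let $\Gamma$ be the finite set of sums of columns from $R\setminus Z$, with repetitions allowed, of total cost at most 2. It includes the empty sum $0$. Then $G=(\Gamma+Z)\cap V$ is a finite union of cosets of $\Lambda$.

Put $\bar\gamma(x)=\min_{l\in L}\gamma(x+l)$. This function is sublinear, piecewise linear and at least $\psi$. Since $U=\pi\le1$, only representations of cost at most 2 matter in the definition of $U$. Therefore

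$$\pi(x)\le\inf_{a\in G}\big(\pi(a)+\bar\gamma(x-a)\big)\le U(x)=\pi(x).$$

As $\bar\gamma$ is $L$-invariant and positive on $V\setminus\{0\}$, only finitely many terms matter on any bounded set. Near $x=0$ only the term $a=0$ matters. Thus $\psi=\bar\gamma$, and all the claims follow. ∎

If $L$ is a line, then $\psi$, and hence $\pi$, has 2 slopes. So assume $L=\{0\}$. Then $B=\{\psi\le1\}$ is a convex polygon. List its vertices counterclockwise as $d_1,\dots,d_n$, with indices modulo $n$. Let $g_i$ be the slope of $\psi$ on $C_i=\operatorname{cone}(d_{i-1},d_i)$, and let $\alpha_i<180^\circ$ be the angle of $C_i$.

**Lemma 7** *Every edge of $\pi$ separates two consecutive slopes $g_i,g_{i+1}$, and is then parallel to $d_i$.*

*Proof* By symmetry, the map $x\mapsto b-x$ sends concave edges to convex edges with the same two slopes. So consider a convex edge between $g_i$ and $g_j$. Take a point $x\notin G$ in its relative interior, and let $a$ attain the minimum in (4). For small $u$,

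$$\max\{g_i\cdot u,\ g_j\cdot u\}=\pi(x+u)-\pi(x)\le\psi(x-a+u)-\psi(x-a).$$

Taking $u=\pm t(x-a)$ shows that $g_i\cdot(x-a)=g_j\cdot(x-a)=\psi(x-a)$. The two corresponding sides of $B$ thus share a point, so they are consecutive. An edge between $g_i$ and $g_{i+1}$ is orthogonal to $g_i-g_{i+1}$, as is $d_i$. ∎

For $n=3$ we obtain 3 slopes and 3 directions. The next two lemmas complete the proof of Theorem 5.

**Lemma 8** $n\le4$.

*Proof* We follow the convex edge that leaves the origin in direction $d_1$ until it ends. Precisely, let $t^*$ be the supremum of the $t$ such that $\pi(v)=\max\{g_1\cdot v,g_2\cdot v\}$ in a neighborhood of each point $sd_1$ with $0<s<t$. Then $0<t^*\le1$. Put $x=t^*d_1$. The ray from $x$ toward the origin starts with a convex edge along which $\pi$ decreases.

A small disc around $x$ splits into at least two maximal sectors on which $\pi$ is affine. Label each sector by the index of its slope. By Lemma 7, the labels read counterclockwise form a closed walk on $\mathbb Z/n\mathbb Z$ with steps $\pm1$. There are three cases.

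*The walk changes direction.* It then does so at least twice. A sector at which it changes direction has both sides parallel to the same $d_i$, so its angle is $180^\circ$. Hence there are exactly two sectors, and the edge continues straight through $x$. This contradicts the choice of $t^*$.

*All steps are $+1$.* Every label occurs. A sector with label $i$ starts parallel to $d_{i-1}$ and ends parallel to $d_i$, so its angle is at least $\alpha_i$. Since $\sum_i\alpha_i=360^\circ$, each label occurs once, with angle exactly $\alpha_i$. The sectors are therefore either all the $x+C_i$ or all the $x-C_i$. Accordingly, $\pi(x+u)-\pi(x)$ equals $\psi(u)$ or $-\psi(-u)$ for small $u$. The first function decreases along no ray from $0$, and the second has no convex edge. Both contradict the choice of $x$.

*All steps are $-1$.* Again every label occurs. A sector with label $i$ now starts parallel to $d_i$ and ends parallel to $d_{i-1}$, so its angle is at least $180^\circ-\alpha_i$. Summing gives $(n-2)\cdot180^\circ\le360^\circ$. ∎

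For $n=4$ we shear the graph of $\pi$ so that only two directions remain. The shear corresponds to moving $f$, as in the invariance theorems for unique lifting in [4, 1].

**Lemma 9** *If $n=4$, then $\pi$ is not extreme.*

*Proof* Let $c$ be the intersection of the diagonals of $B$, so that $\psi(c)<1$. Put $T(x)=x-\pi(x)c$.

For each $z$, the continuous function $t\mapsto t-\pi(z+tc)$ increases at rate at least $1-\psi(c)$. It therefore has a unique zero $\sigma(z)$. Thus $T$ is a bijection, $\sigma\circ T=\pi$, and the epigraph of $\sigma$ is the image of the epigraph of $\pi$ under the linear map $(x,t)\mapsto(x-tc,t)$. It follows that $\sigma$ is nonnegative, periodic and subadditive, with zero set $Z$. With $b'=b-c$, we have $T(b-x)=b'-T(x)$, and hence $\sigma(z)+\sigma(b'-z)=1$.

On a cell of slope $g_i$, the map $T$ is affine with determinant $1-g_i\cdot c>0$. So $\sigma$ is piecewise linear, and being periodic it is Lipschitz. By Lemma 7, $T$ sends each edge to a segment parallel to some $d_i-c$, that is, to a diagonal of $B$.

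Use linear coordinates $(s,t)$ with axes parallel to the diagonals. Every axis-parallel rectangle can be cut into a finite grid of rectangles on which $\sigma$ is affine. Consequently

$$\sigma=\sigma_1+\sigma_2,\qquad \sigma_1(s,t)=\sigma(s,0),\quad \sigma_2(s,t)=\sigma(0,t).$$

Each $\sigma_k$ is nonnegative and subadditive. It vanishes on $\mathbb Z^2$ and is therefore periodic. Since $\Delta\sigma=\Delta\sigma_1+\Delta\sigma_2$ vanishes at $(z,b'-z)$, we get $\sigma_k(z)+\sigma_k(b'-z)=\sigma_k(b')$. This constant is positive, since otherwise $\sigma_k\equiv0$ and $Z$ would contain a line.

Put $q=\sigma_1/\sigma_1(b')-\sigma_2/\sigma_2(b')$. This function is Lipschitz, periodic and not identically zero, and $q(z)+q(b'-z)=0$. Moreover $|q|\le C\sigma$ and $|\Delta q|\le C\Delta\sigma$ for some constant $C$.

It remains to transfer $q$ back. We have $T(x)+T(y)=T(x+y)-\Delta\pi(x,y)\,c$. So every Lipschitz function $h$ satisfies

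$$|\Delta(h\circ T)(x,y)-\Delta h(Tx,Ty)|\le\operatorname{Lip}(h)\,|c|\,\Delta\pi(x,y).$$

Apply this first to $h=\sigma$ and then to $h=q$. For $p=q\circ T$ we obtain $|\Delta p|\le C'\Delta\pi$ with some constant $C'$. Also $p$ is periodic, $|p|\le C\pi$, and $p(x)+p(b-x)=0$. By Theorem 1, the two distinct functions $\pi\pm\eta p$ are minimal for small $\eta>0$. ∎

## 5 The Converse Theorem

We will use a standard observation. If a Lipschitz minimal function $\pi$ is the average of valid functions $\pi_1,\pi_2$, then both are minimal. Both are Lipschitz because $\pi_k\le2\psi$, and the limit formula gives

$$\psi=\tfrac12(\psi_{\pi_1}+\psi_{\pi_2}). \tag{5}$$

### 5.1 Proof of Theorem 3

$1\Rightarrow2$. The columns used by the given solutions determine $\pi$. If $\pi$ is the average of valid functions $\pi_1,\pi_2$, then by (5) each of these solutions is tight for both. Hence $\pi_1=\pi_2=\pi$.

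$2\Rightarrow3$. This follows from Theorem 5.

$3\Rightarrow1$. The slopes of $\psi$ are among those of $\pi$. With 3 slopes and 3 directions we have $L=\{0\}$, so $\{\psi\le1\}$ is a triangle. Let $d_1,d_2,d_3$ be its vertices. With 2 slopes, $L$ is a line and $\{\psi\le1\}$ is a strip. In that case let $d_1,d_2$ be the points of $V$ where $\psi=1$, and let $d_3$ span $L$.

In both cases the vectors $(d_i,\psi(d_i))$ form a basis of $\mathbb R^3$. Each slope $g$ satisfies $g\cdot d=\psi(d)$ for two linearly independent vectors among the $d_i$, which we call the *vectors of $g$*. Every edge bordering slope $g$ is parallel to one of them.

First we check that $\nu(\pi)=0$. Let $x\notin Z$ be interior to a cell or, in the 3-slope case, any point other than a vertex of a cell. For some $d_i$ with $\psi(d_i)=1$ and small $t>0$, we have $\pi(x)=\pi(x-td_i)+\pi(td_i)$. So $x$ is not an atom. Thus $\nu(\pi)=0$, and we can fix a finite set $R$ as in Lemma 4 with $\eta=0$.

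Call a segment $[x,x+td_i]$ with $t>0$ *tight* if $\pi(x+td_i)=\pi(x)+t\psi(d_i)$. We claim that any two points are joined by a finite chain of tight segments, each traversed in either direction. Near a point $x$, a maximal sector of slope $g$ is a union of quadrants $x+\operatorname{cone}(\pm d,\pm d')$, where $d,d'$ are the vectors of $g$. So every point near $x$ is joined to $x$ by at most two tight segments. The claim follows because the plane is connected.

Join $0$ by such a chain to each point of $R\cup\{e_1,e_2,b\}$, where $e_1,e_2$ are the unit vectors. For each segment $[x,x+td_i]$ used, form the solution of (MR) consisting of the integer columns $x$ and $b-x-td_i$ and $t$ units of the continuous column $d_i$. These finitely many solutions are tight for $\pi$.

Suppose that they are tight for $\theta$. By symmetry, $\theta(x+td_i)-\theta(x)=t\psi_\theta(d_i)$ on every segment used. Let $\lambda$ be the linear function on $\mathbb R^3$ with $\lambda(d_i,\psi(d_i))=\psi_\theta(d_i)$ for all $i$. Summing along the chains gives

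$$\theta(x)=\lambda(x,\pi(x))\qquad\text{for }x\in R\cup\{e_1,e_2,b\}.$$

In particular $\lambda(e_1,0)=\lambda(e_2,0)=0$ and $\lambda(b,1)=1$, so $\lambda(x,t)=t$. Therefore $\theta=\pi$ on $R$, and $\psi_\theta(d_i)=\psi(d_i)$ for all $i$. By sublinearity $\psi_\theta\le\psi$, where in the 2-slope case Lemma 1(a) supplies $\psi_\theta(-d_3)=0$. Lemma 4 now gives $\theta=\pi$. ∎

## 6 Tightness and Counterexamples

The last case of Theorem 5 does occur. The non-extreme 4-slope example in [8] is the $\ell_1$-distance to $\mathbb Z^2$, with $f=(\frac12,\frac12)$. It is determined by the continuous columns $\pm e_1,\pm e_2$, since any minimal function giving the same cut lies below it. Next we show that Corollary 1 is sharp.

**Theorem 6** *There is a 4-slope extreme function on $\mathbb R^2$ with $N_\pi(\epsilon)=\Theta(1/\epsilon)$, and another with $N_\pi(\epsilon)=\Theta(1/\epsilon^2)$.*

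*Proof* We use fill-in followed by symmetrization, in the spirit of [7, 12]. Let $\ell\equiv1\pmod 6$ be large, put $\psi=\frac\ell3\psi_0$, and consider two sets of data.

- **(A)** $f=(\frac12,\frac12)$, $\psi_0$ is the $\ell_1$-norm, and $\mu(u)=\max\{\frac\ell3|u_1-u_2|,\ \frac\ell3|u_1+u_2|-1\}$.
- **(B)** $f=(\frac23,\frac23)$, $\psi_0$ is the gauge of $\operatorname{conv}\{(0,0),(2,0),(0,2)\}-f$, and $\mu=\max\{0,\psi-1\}$.

In both cases $\varphi(x)=\min_{w\in\mathbb Z^2}\psi_0(x-w)$ is minimal. For (A) it is the example above, and for (B) it is the unique lifting of a Type 1 triangle [9]. With $x_0=b/3$, define

$$h(x)=\tfrac13\big(1+\varphi(\ell x)\big),\qquad W(x)=\min_{w\in\mathbb Z^2}\min\{\psi(x-w),\ \tfrac13+\mu(x-x_0-w)\},$$

$$\pi(x)=\max\big\{\min\{h(x),W(x)\},\ 1-W(b-x)\big\}.$$

*Minimality.* The function $h$ takes values in $[\frac13,\frac23]$ and is symmetric, because $\ell b-b\in\mathbb Z^2$. The points $0,x_0,b-x_0,b$ are distinct modulo $\mathbb Z^2$, and $\mu\ge\max\{0,\psi-1\}$. So for large $\ell$ the set $D=\{W<1\}$ consists of small disjoint neighborhoods of $0$, $x_0$ and their translates, and it misses $b-D$. We have $\pi=\min\{h,W\}$ on $D$, $\pi(x)=1-\pi(b-x)$ on $b-D$, and $\pi=h$ elsewhere. Thus $\pi$ is nonnegative, periodic and symmetric, and it equals $\psi$ near $0$.

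The slopes of $\pi$ are those of $\psi$, together with $0$ in case (B). There are four of them, and $\pi(x+u)\le\pi(x)+\psi(u)$ for all $x,u$.

By symmetry, subadditivity amounts to $\pi(x)+\pi(y)+\pi(z)\ge1$ whenever $x+y+z=b$. This is clear if all three values are at least $\frac13$. If $\pi(x)<\frac13$, then $\pi(x)=\psi(x-w)$ for some $w\in\mathbb Z^2$, so $\pi(x)+\pi(y)\ge\pi(x+y)=1-\pi(z)$. Hence $\pi$ is minimal.

*Extremality.* Let $\pi$ be the average of valid functions $\pi_1,\pi_2$. By (5) and convexity, on the cone where $\psi$ has slope $g$, the function $\psi_{\pi_1}$ is linear, with some slope $g'$. For $x$ inside a cell of slope $g$ and small $u$ in this cone, $\pi(x+u)=\pi(x)+\psi(u)$. This forces equality in both inequalities $\pi_k(x+u)\le\pi_k(x)+\psi_{\pi_k}(u)$. So $\pi_1$ has slope $g'$ on every cell of slope $g$.

In case (B), slope $0$ occurs only on the integer translates of $F=x_0+\{\psi\le1\}$ and of $b-F$. The triangle $F$ has centroid $x_0$, and $\pi=\frac13$ on it. If $x$ is interior to $F$, so is $y=x_0-\frac12(x-x_0)$, and $x+2y=b$. Therefore

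$$\pi_1(x+u)+\pi_1(y+v)+\pi_1(y-u-v)=1$$

for small $u,v$. Continuous solutions of this Cauchy equation are affine, so $\pi_1$ is affine on $F$. By symmetry it has the same slope on $b-F$.

Thus each of the four slopes $g$ of $\pi$ corresponds to a single slope $g'$ of $\pi_1$. If $g$ and $\tilde g$ meet along an edge, continuity makes $g'-\tilde g'$ a multiple of $g-\tilde g$. Consecutive slopes of $\psi$ meet near the origin. Since $h=\frac13$ only on a discrete set, the slopes $\pm\frac\ell3(1,-1)$ also meet in case (A), and $0$ meets the other three slopes in case (B).

In both cases the meeting pairs include the sides of two nondegenerate triangles that share a side and cover all four slopes. The multiples along the three sides of such a triangle must be equal. Hence $g'=\alpha g+g_0$ for a common $\alpha$ and $g_0$, that is, $\pi_1(x)=\alpha\pi(x)+g_0\cdot x$. Periodicity gives $g_0=0$, and evaluation at $b$ gives $\alpha=1$. So $\pi$ is extreme.

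*Number of columns.* In case (A), every slope of $\pi$ is a slope of $\psi$. So no interior point of a cell is an atom, and $\nu(\pi)\le1$. Theorems 3 and 4 exclude $\nu(\pi)=0$.

In case (B), every point of $F$ is an atom. Indeed, two positive values that sum to $\frac13$ are taken at points close to $\mathbb Z^2$, and for large $\ell$ the sum of two such points is not in $F$. So $\nu(\pi)=2$. Theorem 4 completes the proof. ∎

In view of [6], one might expect Theorem 3 to hold for $m$ rows with at most $m+1$ slopes. It does not. The counterexample is a cube with a unique lifting (cf. [1]), and we verify it directly.

**Proposition 1** *For $m=3$, some minimal function with 6 slopes is singled out by eight tight solutions.*

*Proof* After a linear change of coordinates, replace $\mathbb Z^3$ by the lattice of integer points with even coordinate sum, and take $b=(1,1,1)$. Let $\pi$ be the $\ell_\infty$-distance to this lattice. It is periodic and subadditive, with slopes $\pm e_i$.

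If the nearest integer point to $x$ is at distance $t\le\frac12$, then the nearest one of the opposite parity is at distance $1-t$. So $\pi$ is symmetric, and hence minimal.

One unit of any continuous column in $\{\pm1\}^3$ is a tight solution. If these eight solutions are tight for $\theta$, then $\psi_\theta\le\|\cdot\|_\infty$. Hence $\theta\le\pi$, and so $\theta=\pi$. ∎

## 7 Conclusions

In the mixed-integer relaxation with 2 rows, the functions of the 2-Slope and 3-Slope Theorems are exactly the extreme functions that a finite problem can identify. For every other piecewise linear extreme function, identification within $\epsilon$ takes $\Omega(1/\epsilon)$ columns.

Theorem 4 holds for every $m$, but the angle count in Lemma 8 is planar. We do not know whether the number of slopes of a finitely determined function is bounded in terms of $m$ when $m\ge3$. Our results are consistent with the bound $2^m$.

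## References

1. G. Averkov and A. Basu. Lifting properties of maximal lattice-free polyhedra. *Mathematical Programming*, 154, 2015.
2. A. Basu, M. Conforti, M. Di Summa, and J. Paat. Extreme functions with an arbitrary number of slopes. *Mathematical Programming*, 172, 2018.
3. A. Basu, M. Conforti, M. Di Summa, and J. Paat. The structure of the infinite models in integer programming. *Mathematics of Operations Research*, 44, 2019. Numbering as in arXiv:1612.06288.
4. A. Basu, G. Cornuéjols, and M. Köppe. Unique minimal liftings for simplicial polytopes. *Mathematics of Operations Research*, 37, 2012.
5. A. Basu, S. S. Dey, and J. Paat. Nonunique lifting of integer variables in minimal inequalities. *SIAM Journal on Discrete Mathematics*, 33, 2019.
6. A. Basu, R. Hildebrand, M. Köppe, and M. Molinaro. A $(k+1)$-slope theorem for the $k$-dimensional infinite group relaxation. *SIAM Journal on Optimization*, 23, 2013.
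7. A. Basu, R. Hildebrand, and M. Molinaro. Minimal cut-generating functions are nearly extreme. *Mathematical Programming*, 172, 2018.
8. G. Cornuéjols and M. Molinaro. A 3-slope theorem for the infinite relaxation in the plane. *Mathematical Programming*, 142, 2013.
9. S. S. Dey and L. A. Wolsey. Two row mixed-integer cuts via lifting. *Mathematical Programming*, 124:143–174, 2010.
10. R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra, I and II. *Mathematical Programming*, 3:23–85 and 359–389, 1972.
11. E. L. Johnson. On the group problem for mixed integer programming. *Mathematical Programming Study*, 2, 1974.
12. T. M. Lebair and A. Basu. Approximation of minimal functions by extreme functions. *SIAM Journal on Optimization*, 28, 2018.

## A Proof of Lemma 1

(a) The set $Z$ is topologically closed and closed under addition. For $x\in Z$, Dirichlet's approximation theorem gives integers $n_k\ge1$ with $n_kx\to0$ modulo $\mathbb Z^m$. Hence $\pi(-x)=\lim_k\pi((n_k-1)x)=0$, and $Z$ is a group.

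We have $\psi(r)=0$ exactly when $Z$ contains the ray through $r$, and hence the whole line. So $L$ is the largest linear subspace in $Z$, and $Z=\Lambda+L$. The closed group $\Lambda$ contains no line and is therefore discrete. It spans $V$ because it contains the projection of $\mathbb Z^m$. The invariance statements follow from subadditivity.

(b) A piecewise linear function that vanishes at $0$ is positively homogeneous near $0$, so $\pi=\psi$ there. Outside the image of this neighborhood, $\pi$ has a positive lower bound $\delta$ on the compact torus $V/\Lambda$. This gives the representation $x=z+u$. If $0<\pi(x)<\delta$, the splitting $x=(z+u/2)+u/2$ shows that $x$ is not an atom.

Finally, the non-atoms in a box $Q$ are the points of $Z\cap Q$ together with the projection onto the first factor of

$$\{(x,u)\in Q\times[0,1]^m:\ \Delta\pi(u,x-u)=0,\ \pi(u)>0,\ \pi(x-u)>0\}.$$

Both $Z\cap Q$ and this set are finite unions of sets defined by finitely many strict or weak linear inequalities. That class is closed under complements and, by Fourier–Motzkin elimination, under projections. Its bounded members are finite unions of relatively open polytopes. ∎
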